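# Distributionally robust linear regression without strong duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (DRO) fits a model against the least favorable distribution within a given transport distance of the data. For linear regression with square loss and transport order $2\le p\le\infty$, Stefansson, Vävinggren and Ribeiro (2026) proved that this is the same as adversarial training with a shared $\ell_p$ budget. Their proof applies strong duality twice. We show that (i) the equivalence follows directly from Minkowski's inequality, for all $p$ at once; (ii) their slow and fast error bounds follow by testing two explicit budgets; and (iii) the same argument improves the fast bound from quadratic to linear in the sparsity.

## 1 Introduction

Distributionally robust optimization replaces the empirical risk by its largest value over distributions close to the data. Given samples $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with empirical distribution $\mathbb P_n$, Wasserstein DRO linear regression minimizes the *robust risk*

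$$
V_\delta(\beta):=\sup_{\mathbb Q:\;W_p(\mathbb Q,\mathbb P_n)\le\delta}\mathbb E_{(x,y)\sim\mathbb Q}\big[(x^\top\beta-y)^2\big],\tag{1}
$$

where $W_p$ is the $p$-Wasserstein distance and $\delta\ge0$. This family contains square-root Lasso ($p=2$) and adversarial linear regression ($p=\infty$).

Stefansson, Vävinggren and Ribeiro (2026), henceforth SVR, analyze the whole range $2\le p\le\infty$. Their main theorem, the *robust quadratic form*, expresses (1) as a maximum over $n$ perturbation sizes, and their other results rest on it. For finite $p$, they pass to the Wasserstein dual, reduce it to scalar problems, make these concave by a change of variables, and return through Lagrangian duality. For $p=\infty$, they invoke a separate theorem.

Both sides of the identity are primal problems, and we compare them directly. A transport plan spreads each sample into a cloud. The adversary loses nothing by replacing that cloud with a single point, placed in the worst direction at the $L^p$ radius of the cloud.

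**Contributions.**

- We prove the robust quadratic form from the definition of $W_p$, for every norm, every $\delta\ge0$ and every $2\le p\le\infty$ (Section 4).
- We derive the slow and fast error bounds of SVR from one short lemma in place of six. The constants are the same or better, and the argument repairs a step in the original proof (Section 5).

Section 2 discusses earlier work, Section 3 fixes notation, and Section 6 concludes. Theorems 1–3 are numbered as in SVR. The appendix contains complete proofs, none of which uses a result from that paper.

## 2 Related work

**Wasserstein DRO.** The usual route to a reformulation is strong duality (Mohajerin Esfahani and Kuhn, 2018; Gao and Kleywegt, 2023; Zhang et al., 2024). Splitting a transport plan into one conditional law per sample is a standard step, which we take from Mohajerin Esfahani and Kuhn. Moving each sample to a single point is known to give a lower bound on the robust risk (Kuhn et al., 2019). This bound is exact for concave losses, whereas in general one sample may have to be split (Gao and Kleywegt, 2023, Corollary 2). The square loss is convex, so exactness needs another argument.

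**Connection between DRO and regularization.** Blanchet et al. (2019) identified the case $p=2$ with square-root Lasso. The arguments closest to ours are those of Montiel Olea et al. (2022) and Chu et al. (2024). They pair an upper bound of triangle-inequality type with an explicit perturbation, and so avoid duality when the power in the loss equals the transport order. For the square loss, such a bound gives the squared square-root Lasso objective, which is generally too large when $p>2$. Our observation is that the triangle inequality gives the exact answer for every $p\ge2$ if it is applied *after* conditioning on the sample.

**Error bounds.** Comparing the objective at the estimate and at the true parameter, and then using a cone condition, is the standard Lasso argument (Bickel et al., 2009). It was adapted to $p=2$ by Belloni et al. (2011), and to $p=\infty$ by Ribeiro et al. (2023) and Xie and Huo (2024). SVR treat general $p$ by testing the robust quadratic form at chosen budgets. We keep that plan and change one of the budgets. Our choice is the $\ell_q$ analogue of the linearization at the noise vector used by Belloni et al. For $p=\infty$, a fast bound linear in the sparsity is due to Xie and Huo (2024, Theorem 2.3).

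## 3 Background

**Wasserstein distance.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. As in SVR, only inputs may move: the distance from $(x,y)$ to $(x',y')$ is $\|x-x'\|$ if $y=y'$, and $+\infty$ otherwise. The *cost* of a coupling $\pi$ is the $L^p(\pi)$ norm of this distance. The infimum of the cost over couplings of $\mathbb Q$ and $\mathbb P_n$ is $W_p(\mathbb Q,\mathbb P_n)$. Throughout, $2\le p\le\infty$ and $1/p+1/q=1$.

**Empirical norms.** For $u,v\in\mathbb R^n$, write

$$
\|v\|_{r,n}:=n^{-1/r}\|v\|_r,\qquad \langle u,v\rangle_n:=u^\top v/n .
$$

These are the $L^r$ norms and inner product of the uniform distribution on $\{1,\dots,n\}$. We repeatedly use that $L^r$ norms on a probability space are nondecreasing in $r$.

## 4 Equivalent form

This section treats the main theorem.

> **Theorem 1 (Robust quadratic form; SVR).** For all $2\le p\le\infty$, $\delta\ge0$ and $\beta\in\mathbb R^d$,
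> $$
> V_\delta(\beta)=\max_{t_i\ge0,\;\|t\|_p\le n^{1/p}\delta}\ \frac1n\sum_{i=1}^n\big(|x_i^\top\beta-y_i|+t_i\|\beta\|_*\big)^2.\tag{2}
> $$

The proof matches transport plans with budgets. Given a plan, let $t_i$ be the $L^p$ norm of the displacement of sample $i$. The plan then costs exactly $\|t\|_{p,n}$, and by Minkowski's inequality the expected loss of sample $i$ is at most the $i$-th summand in (2). Conversely, moving $x_i$ a distance $t_i$ in the worst direction attains that summand. Appendix A writes this out.

**Remark 1.** The assumption $p\ge2$ enters only through $\|\cdot\|_{L^2}\le\|\cdot\|_{L^p}$. Replacing $L^2$ by $L^m$ proves the corresponding identity for the loss $|x^\top\beta-y|^m$, for any finite $m$ with $1\le m\le p$.

## 5 Error bounds

We now turn to the statistical consequences of Theorem 1. Let $y=X\beta^*+\varepsilon$, where $X$ has rows $x_i^\top$ and $\varepsilon\ne0$. Let $\widehat\beta$ be any minimizer of $V_\delta$, and put $\widehat\Delta:=\widehat\beta-\beta^*$. We abbreviate

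$$
\mathcal E:=\|X\widehat\Delta\|_{2,n},\quad e_q:=\|\varepsilon\|_{q,n},\quad a:=\delta\|\beta^*\|_*,\quad b:=\delta\|\widehat\beta\|_*,\quad D:=\delta\|\widehat\Delta\|_* ,
$$

so that $\mathcal E^2=\frac1n\|X\widehat\Delta\|_2^2$ is the in-sample error. The threshold and the norm constant of SVR are

$$
\bar\delta:=\frac{2\|X^\top\varepsilon\|}{n^{1/p}\|\varepsilon\|_q}=\frac{2\|X^\top\varepsilon\|}{n\,e_q},\qquad C:=3+\frac a{e_q}.
$$

Let $w$ be a vector attaining equality in Hölder's inequality for $\varepsilon$:

$$
\|w\|_{p,n}=1,\qquad\langle\varepsilon,w\rangle_n=e_q .
$$

Explicitly, take $w_i=\operatorname{sign}(\varepsilon_i)(|\varepsilon_i|/e_q)^{q-1}$, with $w_i=0$ when $\varepsilon_i=0$. Testing (2) at the budgets $t_i=\delta$ and $t_i=\delta|w_i|$ gives the two inequalities behind both rates.

> **Lemma 1.** If $\delta>\bar\delta$, then
> $$
> \mathcal E^2+b^2\le e_q(D+2a)+a^2,\tag{3}
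> $$
> $$
> \|X\widehat\Delta-bw\|_{2,n}^2\le e_q(D+2a-2b)+a^2.\tag{4}
> $$

**Remark 2.** In place of $\delta|w|$, SVR use the budget $t^*$ that is optimal at $\beta^*$. This produces the term $(\|\beta^*\|_*-\|\widehat\beta\|_*)\sum_i|\varepsilon_i|t_i^*$. In their Lemma 6, and in Case 1 of their Theorem 3, the sum is replaced by its Hölder upper bound. That step is justified if the first factor is nonnegative or if Hölder's inequality is tight, and for $2<p<\infty$ neither need hold. Our budget makes it tight by construction. Their conclusions therefore stand.

### 5.1 Slow rate of $O(1/\sqrt n)$

The first bound holds for any norm and any design.

> **Theorem 2.** If $\delta>\bar\delta$, then $\|\widehat\beta\|_*\le\min\{C,4\}\,\|\beta^*\|_*$ and
> $$
> \frac1n\|X\widehat\Delta\|_2^2\le6e_q\,\delta\|\beta^*\|_*+2\delta^2\|\beta^*\|_*^2.\tag{5}
> $$

Inequality (5) is the slow bound of SVR. The norm estimate sharpens their Lemma 2, whose constant $C$ diverges as the noise vanishes.

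*Sketch of proof.* The left side of (4) is nonnegative and $D\le a+b$, which bounds $b$. Inserting this bound in (3) gives (5). See Appendix B.1.

### 5.2 Fast rate of $O(1/n)$ under the restricted eigenvalue condition

We next specialize to $\|\cdot\|=\|\cdot\|_\infty$, so that $\|\cdot\|_*=\|\cdot\|_1$.

> **Definition 1 (Restricted eigenvalue condition).** The matrix $X$ satisfies $\mathrm{RE}(s,3)$ with constant $\kappa>0$ if $\|Xv\|_{2,n}\ge\kappa\|v\|_2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$ for some index set $S$ with $|S|\le s$.

> **Theorem 3.** Let $\|\cdot\|=\|\cdot\|_\infty$, let $\beta^*$ have $s$ nonzero entries, and let $X$ satisfy $\mathrm{RE}(s,3)$ with constant $\kappa$. If $\delta>\bar\delta$, then
> $$
> \frac1n\|X\widehat\Delta\|_2^2\le\delta^2\Big(\frac{3e_q\sqrt s}{\kappa}+9\|\beta^*\|_1\Big)^2.\tag{6}
> $$
> In particular, if all $|X_{ij}|\le M$ and $B:=3e_q+(2MC+\delta C+\delta)\|\beta^*\|_1$, then the fast bound of SVR holds:
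> $$
> \frac1n\|X\widehat\Delta\|_2^2\le\delta^2\max\Big\{4C^2\|\beta^*\|_1^2,\ \frac{16B^2s^2}{\kappa^2}\Big\}.\tag{7}
> $$

*Sketch of proof.* The RE condition bounds $D+2a-2b$ by a multiple of $\mathcal E$, so (4) becomes a quadratic inequality in $\mathcal E$. See Appendix B.2.

**Pivotal property.** For Gaussian noise, the two theorems give rates for a radius that involves neither the noise level nor $p$.

> **Corollary 1.** Let $X$ be deterministic with all $|X_{ij}|\le M$, let $\varepsilon\sim N(0,\sigma^2I_n)$, and let $\|\cdot\|\le c\|\cdot\|_\infty$, where $M,\sigma,c>0$. Fix $\gamma\in(0,1)$ and $K>2c\sqrt\pi$, and suppose that
> $$
> \delta=KM\sqrt{\frac{\log(d/\gamma)}n},\qquad n>\frac{\log(1/\gamma)}{(\pi^{-1/2}-2c/K)^2}.
> $$
> With probability at least $1-3\gamma$, simultaneously for all $p$, we have $\delta>\bar\delta$ and $2\sqrt2\,c\sigma/K<e_q\le2\sigma$. On this event, the in-sample error is $O(\delta)=O(n^{-1/2})$. Under the assumptions of Theorem 3, it is $O(\delta^2)=O(n^{-1})$.

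Here $O(\cdot)$ refers to growing $n$ with the other parameters fixed. Explicit bounds follow by putting $2\sigma$ in place of $e_q$ in (5) and (6).

## 6 Conclusion

The equivalence between Wasserstein DRO linear regression and adversarial training with a shared budget is Minkowski's inequality applied to one sample at a time. Two choices of budget then give both error rates. We have not revisited the results of SVR on small and large radii or their solvers, which build on Theorem 1 as before. By Remark 1, the equivalence extends to other powers of the residual, and it would be interesting to know whether the error bounds do too.

# Appendix

## A Equivalent form: Proof

**Proof of Theorem 1.** Put $r_i:=x_i^\top\beta-y_i$, and let $R(\delta)$ be the right side of (2). The substitution $t=\delta\tau$ writes $R(\delta)$ as the maximum of a jointly continuous function of $(\delta,\tau)$ over a fixed compact set of $\tau$. So the maximum exists and $R$ is continuous.

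*Upper bound.* Let $W_p(\mathbb Q,\mathbb P_n)\le\delta<\rho$, and take a coupling $\pi$ of cost at most $\rho$. Let $\mathbb Q_i$ be the conditional law of the first point $(x,y)$ given that the second equals $z_i$. Then $\pi$ is the average of the $n$ measures $\mathbb Q_i\otimes\mathrm{Dirac}(z_i)$, even if some samples coincide. Since the cost is finite, $y=y_i$ almost surely under $\mathbb Q_i$.

Put $U_i:=\|x-x_i\|$ and $t_i:=\|U_i\|_{L^p(\mathbb Q_i)}$. The cost of $\pi$ equals $\|t\|_{p,n}$, so $\|t\|_{p,n}\le\rho$. Under $\mathbb Q_i$ we have $|x^\top\beta-y|\le|r_i|+U_i\|\beta\|_*$. Minkowski's inequality and $p\ge2$ therefore give

$$
\|x^\top\beta-y\|_{L^2(\mathbb Q_i)}\le|r_i|+\|U_i\|_{L^2(\mathbb Q_i)}\|\beta\|_*\le|r_i|+t_i\|\beta\|_* .
$$

Squaring and averaging over $i$ yields $\mathbb E_{\mathbb Q}[(x^\top\beta-y)^2]\le R(\rho)$. Now let $\rho\downarrow\delta$.

*Lower bound.* Let $t$ attain $R(\delta)$. Choose $v$ with $\|v\|=1$ and $v^\top\beta=\|\beta\|_*$, and choose $\theta_i\in\{\pm1\}$ with $r_i=\theta_i|r_i|$. Move each $x_i$ to $x_i+\theta_it_iv$. This costs $\|t\|_{p,n}\le\delta$ and changes the $i$-th residual to $\theta_i(|r_i|+t_i\|\beta\|_*)$. The empirical distribution of the moved samples is thus feasible in (1) and has risk $R(\delta)$. ∎

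## B Error bounds

### B.1 Slow rate: Proofs

**Proof of Lemma 1.** Write $u:=X\widehat\Delta$, so that $y-X\widehat\beta=\varepsilon-u$. Since $\delta>\bar\delta$,

$$
2\langle\varepsilon,u\rangle_n\le\tfrac2n\|X^\top\varepsilon\|\,\|\widehat\Delta\|_*\le e_qD.\tag{A.1}
$$

Optimality of $\widehat\beta$, Theorem 1, Hölder's inequality and $\|\tau\|_{2,n}\le\|\tau\|_{p,n}$ give

$$
V_\delta(\widehat\beta)\le V_\delta(\beta^*)=\max_{\tau\ge0,\ \|\tau\|_{p,n}\le1}\frac1n\sum_i(|\varepsilon_i|+a\tau_i)^2\le\|\varepsilon\|_{2,n}^2+2ae_q+a^2.\tag{A.2}
$$

Taking $t_i=\delta$ in (2) and dropping the cross terms gives

$$
V_\delta(\widehat\beta)\ge\|\varepsilon-u\|_{2,n}^2+b^2=\|\varepsilon\|_{2,n}^2-2\langle\varepsilon,u\rangle_n+\mathcal E^2+b^2.\tag{A.3}
$$

Taking $t_i=\delta|w_i|$ and using $|\varepsilon_i-u_i|+b|w_i|\ge|\varepsilon_i-u_i+bw_i|$ gives

$$
V_\delta(\widehat\beta)\ge\|\varepsilon-(u-bw)\|_{2,n}^2=\|\varepsilon\|_{2,n}^2-2\langle\varepsilon,u\rangle_n+2be_q+\|u-bw\|_{2,n}^2.\tag{A.4}
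$$

Combining (A.1) and (A.2) with (A.3) proves (3). Combining them with (A.4) proves (4). ∎

**Proof of Theorem 2.** Since $D\le a+b$, inequality (4) gives $0\le e_q(3a-b)+a^2$. Thus $e_qb\le3ae_q+a^2$, that is, $b\le Ca$. By (3),

$$
\mathcal E^2+b^2\le3ae_q+e_qb+a^2\le6ae_q+2a^2,
$$

which proves (5). If $a\le e_q$, then $C\le4$. Otherwise, the last display gives $b^2\le8a^2$. In both cases $b\le4a$, and dividing by $\delta>0$ gives the norm estimate. ∎

### B.2 Fast rate: Proofs

**Proof of Theorem 3.** Let $S$ be the support of $\beta^*$. The triangle inequality gives $\|\beta^*\|_1-\|\widehat\beta\|_1\le\|\widehat\Delta_S\|_1-\|\widehat\Delta_{S^c}\|_1$. Hence

$$
D+2a-2b\le\delta\big(3\|\widehat\Delta_S\|_1-\|\widehat\Delta_{S^c}\|_1\big)\le\frac{3\delta\sqrt s}{\kappa}\,\mathcal E .
$$

The second inequality is trivial if the bracket is negative. Otherwise the RE condition applies, and $\|\widehat\Delta_S\|_1\le\sqrt s\,\|\widehat\Delta\|_2\le\sqrt s\,\mathcal E/\kappa$.

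Since $\|w\|_{2,n}\le1$, the Cauchy–Schwarz inequality shows that the left side of (4) is at least $\mathcal E^2-2b\mathcal E$. With $L:=3e_q\delta\sqrt s/\kappa$, we obtain

$$
\mathcal E^2\le(L+2b)\,\mathcal E+a^2 .
$$

Either $\mathcal E\le a$, or we may bound $a^2$ by $a\mathcal E$ and divide by $\mathcal E$. In both cases $\mathcal E\le L+2b+a$. Theorem 2 gives $b\le4a$, so $\mathcal E\le L+9a$, which is (6).

It remains to compare (6) with (7). If $s=0$, then (6) gives $\mathcal E=0$. If $s\ge1$, the RE condition applied to a coordinate vector gives $\kappa\le M$. Since $C\ge3$, we have $B\ge3e_q+6\kappa\|\beta^*\|_1$, and so

$$
\frac{3e_q\sqrt s}{\kappa}+9\|\beta^*\|_1\le\frac{3B\sqrt s}{2\kappa}\le\frac{4Bs}{\kappa}.
$$

This proves (7). ∎

### B.3 Gaussian noise: Proof and additional details

This step is standard and follows SVR. We use the tail bound $\Pr(|g|>x)\le\exp(-x^2/2)$ for $g\sim N(0,1)$ and $x\ge0$. We also use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): if $G\sim N(0,I_n)$ and $f$ is $\ell$-Lipschitz in the Euclidean norm, then $\Pr(f(G)-\mathbb Ef(G)\ge x)\le\exp(-x^2/(2\ell^2))$ for $x>0$.

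**Proof of Corollary 1.** Put $\eta:=\sqrt{2\log(1/\gamma)/n}$ and $G:=\varepsilon/\sigma$. The functions $\|\cdot\|_{2,n}$ and $-\|\cdot\|_{1,n}$ are $n^{-1/2}$-Lipschitz, and $\mathbb E\|G\|_{2,n}\le1$ and $\mathbb E\|G\|_{1,n}=\sqrt{2/\pi}$. So, with probability at least $1-2\gamma$, for all $q\in[1,2]$,

$$
\sigma\big(\sqrt{2/\pi}-\eta\big)\le\|\varepsilon\|_{1,n}\le e_q\le\|\varepsilon\|_{2,n}\le\sigma(1+\eta).\tag{A.5}
$$

The assumption on $n$ says that $\sqrt{2/\pi}-\eta>2\sqrt2\,c/K$. In particular $\eta<1$, and the stated bounds on $e_q$ follow.

Each entry of $X^\top\varepsilon/n$ is a centered Gaussian with variance at most $M^2\sigma^2/n$. By a union bound, with probability at least $1-\gamma$,

$$
\frac{\|X^\top\varepsilon\|}{n}\le cM\sigma\sqrt{\frac{2\log(d/\gamma)}n}.
$$

On both events, $\bar\delta=2\|X^\top\varepsilon\|/(ne_q)<KM\sqrt{\log(d/\gamma)/n}=\delta$, so Theorems 2 and 3 apply. ∎

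**Other radii.** The event (A.5) does not involve $\delta$. On it, any bounded choice of $\delta>\bar\delta$ gives error $O(\delta)$ in Theorem 2 and $O(\delta^2)$ in Theorem 3. The quantities $B$ and $C$ are then also bounded for large $n$, uniformly in $p$.

**The constant $c$.** SVR state the norm comparison as $\|\cdot\|_\infty\le c\|\cdot\|$, but their proof uses the direction in Corollary 1. The two agree in the setting of Theorem 3. For a fixed norm on $\mathbb R^d$, the slow rate also holds under either reading, because it holds for every $K>0$. Indeed, let $P$ be the orthogonal projection onto the column space of $X$. Then $2\langle\varepsilon,u\rangle_n\le2\|P\varepsilon\|_{2,n}^2+\mathcal E^2/2$. Inequalities (A.2) and (A.3) do not use $\delta>\bar\delta$, and they give

$$
\mathcal E^2\le4\|P\varepsilon\|_{2,n}^2+4ae_q+2a^2 .
$$

By Markov's inequality, $\|P\varepsilon\|_{2,n}^2\le\sigma^2d/(\gamma n)$ with probability at least $1-\gamma$. Together with (A.5), this yields $\mathcal E^2=O(n^{-1/2})$ with probability at least $1-3\gamma$.
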